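# Appointment Scheduling with Walk-ins and Time-Dependent No-shows: Strong NP-Hardness, and an Efficient Approximation Scheme under Moment and Variability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clinic that books appointments must allow for walk-ins and for attendance rates that change over the day. Wang, Liu and Wan cast this problem as a stochastic integer program and proved that constraint generation solves it in finitely many iterations. We determine its approximability for fixed cost rates, when walk-in counts are independent with bounded fourth moments and arrivals are bounded away from being deterministic. Under these conditions we reformulate the problem, up to a small uniform error, as a shortest path problem. For a positive idle cost, and for the objective of Wang, Liu and Wan, this gives a deterministic $(1+\varepsilon)$-approximation in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length. We also prove that the same class of instances is strongly NP-hard and has no fully polynomial scheme unless P = NP, even when the show-up probabilities are almost equal.

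*Key words:* appointment scheduling, walk-ins, no-shows, approximation schemes, computational complexity

## 1. Introduction

An outpatient practice fixes its appointment book before it knows who will come. Some booked patients stay home, and others arrive without a booking. Both effects depend on the hour: Wang et al. (2020) document time-varying walk-in rates, and Kong et al. (2020) find a time-of-day effect on attendance.

Wang et al. (2020) model both effects. Their Theorem 2 reformulates the problem of placing $N_S$ patients in $T$ slots as a two-stage stochastic integer program. Their Theorem 4 shows that a constraint generation algorithm reaches an optimum in finitely many iterations. (Theorem and formulation numbers refer to their working paper.) The implied iteration bound is the number of assignments, $T^{N_S}$.

When the show-up probability is the same in every slot, discrete convexity leads to polynomial-time optimization methods (Zacharias and Yunes 2020). To our knowledge, the time-dependent problem has had neither a polynomial-time guarantee nor a hardness proof.

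We supply both. Our results hold for fixed cost rates with positive waiting costs, independent walk-in counts with bounded fourth moments, and a minimum amount of randomness in the arrivals (Assumption 1).

* **Hardness (Theorem 1).** The problem is strongly NP-hard and has no fully polynomial approximation scheme unless P = NP. This holds even if every show-up probability is within $1/T$ of a prescribed $p\in(0,1)$.
* **Reformulation (Theorem 2).** The expected queue lengths of all schedules can be read, up to a small total error, from the states of one graph of polynomial size.
* **Approximation (Theorem 3).** A shortest path in this graph gives a schedule of cost at most $(1+\varepsilon)F^*+\varepsilon T$, where $F^*$ is the optimal cost. The running time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial whose degree does not depend on $\varepsilon$. The term $\varepsilon T$ disappears if the idle cost is positive, and also for the objective (P2) of Wang et al.

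No restriction is placed on the load. A session may pass through light traffic, critical load and overload in any order.

Section 2 reviews earlier work. Section 3 states the model and the hardness result. Section 4 develops the reformulation and the algorithm. Section 5 treats extensions, and Section 6 concludes. All proofs are in the Appendix.

## 2. Literature Review

Three streams of work are relevant. The first uses discrete convexity. Kaandorp and Koole (2007) and Zeng et al. (2010) prove multimodularity under homogeneous no-shows, and the latter show that it fails for heterogeneous patients. Begen and Queyranne (2011) obtain a polynomial algorithm for a fixed sequence of jobs. Zacharias and Yunes (2020) include walk-ins and general service times, and use submodular minimization in the multimodular case. These methods rely on the fact that moving an appointment does not change the work it brings. Time-dependent attendance removes that property.

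The second stream models time-dependent attendance directly and is closest to our work. Besides Wang et al. (2020), it includes the distributionally robust model of Kong et al. (2020) and the reward and overtime model of Saghafian et al. (2023). Khalilpourazari and Hashemi Doulabi (2026) give a compact exact integer program that avoids sampling, and solve instances with up to 14 patients. Our work differs by giving a worst-case polynomial-time guarantee for expected waiting, idling and overtime, together with a lower bound for the same instances.

The third stream provides tools. Armony et al. (2019) use fluid and Brownian limits to find asymptotically optimal schedules for a constant show-up probability. Our Proposition 2 is a transient counterpart of the variance-over-slack estimates of Kingman (1962). Rounding the states of a dynamic program goes back to Ibarra and Kim (1975), and Li and Yuan (2013) use short summaries of sums of random variables in stochastic optimization. A queue also depends on the order of its increments, and its memory can be as long as the session. Our main technical step is a rule that adapts the length and precision of the memory to the schedule, so that every error can be charged to that schedule's own congestion.

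## 3. Basic Model

We use the model of Wang et al. (2020). A session has $T$ slots, and each service takes one slot. A schedule is a vector $x\in\mathbb Z_+^T$ with $\sum_t x_t=N_S$. At the start of slot $t$, $\alpha_t\sim\mathrm{Bin}(x_t,p_t)$ scheduled patients and $\beta_t$ walk-ins arrive. These variables are independent, and they are zero for $t>T$.

Scheduled patients have priority. The numbers of all patients and of scheduled patients waiting at the end of slot $t$ are
$$y_t=(y_{t-1}+\alpha_t+\beta_t-1)^+,\qquad y^s_t=(y^s_{t-1}+\alpha_t-1)^+,\qquad y_0=y_0^s=0.$$
The expected total wait is $W=\sum_{t\ge1}\mathbb Ey_t$. Scheduled patients account for $\Gamma_S=\sum_{t\ge1}\mathbb Ey^s_t$ and walk-ins for $\Gamma_W=W-\Gamma_S$. Expected overtime and idle time are
$$\Gamma_O=\mathbb Ey_T,\qquad \Gamma_I=T+\mathbb Ey_T-\sum_{t=1}^T(p_tx_t+\mathbb E\beta_t).$$
The problem is
$$F^*=\min_x F(x),\qquad F(x)=\Gamma_S+C_W\Gamma_W+C_I\Gamma_I+C_O\Gamma_O. \tag{P}$$

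Throughout, the rates $0<C_W\le1$ and $C_I,C_O\ge0$ are fixed rationals, and $C_D=C_I+C_O$. The objective (P2) of Wang et al. is $F+C_DT$ in the case $C_I=0$, $C_O=C_D>0$. We keep idle time explicit because the expected number of shows depends on $x$.

The input has length $L$. It consists of $T$ and $N_S$ in unary, the rationals $p_t$, and the rational probabilities $\Pr(\beta_t=j)$ from $j=0$ up to the largest possible value.

**Assumption 1.** There are fixed constants $\kappa$ and $\delta\in(0,1]$ such that $\mathbb E\beta_t^4\le\kappa$ for all $t$, and at least one of the following holds:

(a) $p_t\le1-\delta$ and $\Pr(\beta_t=0)\ge\delta$ for all $t$;

(b) $\operatorname{Var}\beta_t\ge\delta$ for all $t$.

Truncated Poisson and zero-inflated Poisson walk-ins with bounded rates satisfy the walk-in conditions in (a). Case (b) allows arbitrary $p_t\in[0,1]$.

### 3.1. Complexity of the Optimal Schedule

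A very small dependence on time already makes the problem intractable.

**Theorem 1.** *Fix the cost rates and a rational $p\in(0,1)$. For some constant $C$, it is NP-hard to find a schedule with $F(x)\le F^*+T^{-C}$. This holds even for instances in which*

* *Assumption 1(a) holds with $\kappa=2$ and $\delta=(1-p)/2$;*
* *$|p_t-p|\le1/T$ for all $t$; and*
* *all integers in the input, including numerators and denominators, are polynomially bounded in $T$.*

*Hence (P) is strongly NP-hard and has no fully polynomial approximation scheme unless P = NP.*

In the proof, rare batches of walk-ins encode the edges of a graph. A slight trend in $p_t$ then forces a balanced cut.

## 4. Approximating the Optimal Schedule

The letter $c$ denotes positive constants that may change from line to line. They depend only on the cost rates and on the constants in Assumption 1 or Definition 1.

### 4.1. Network Model

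We first divide a schedule into steps with bounded moments. Let $g_t=\lceil1/p_t\rceil$, with $g_t=N_S+1$ if $p_t=0$. Node $(t,X)$, where $0\le X\le N_S$, means that slot $t$ is open and $X$ patients have been booked. For $t\le T$ there are two kinds of arcs.

* A *group arc* leads to $(t,X+g_t)$. It brings $A_e=A'_e\sim\mathrm{Bin}(g_t,p_t)$ arrivals, so $1\le\mathbb EA_e<2$. Put $\xi_e=\xi'_e=A_e$.
* For $0\le j<g_t$, a *closing arc* leads to $(t+1,X+j)$. It brings $A'_e\sim\mathrm{Bin}(j,p_t)$ scheduled patients and $A_e=A_e'+\beta_t$ patients in all. Put $\xi_e=A_e-1$ and $\xi'_e=A'_e-1$.

Schedules correspond one-to-one to paths from $(1,0)$ to $(T+1,N_S)$.

Along a path $e_1,\dots,e_n$, draw the variables independently across steps and set
$$S_i=\sum_{j\le i}\xi_{e_j},\qquad q_i=(q_{i-1}+\xi_{e_i})^+=S_i-\min_{0\le s\le i}S_s,\qquad q_0=0.$$
Primed quantities are defined from $\xi'$ in the same way. After the closing arc of slot $t$, we have $q_i=y_t$ and $q'_i=y_t^s$.

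**Definition 1 (Regular Network).** Consider an acyclic directed graph with a source, whose arcs carry explicitly listed distributions of integer random variables $\xi_e,\xi'_e$. It is *regular*, with constants $\kappa_0$ and $c_0\in(0,1]$, if every arc satisfies $\mathbb E\xi_e^4,\mathbb E(\xi'_e)^4\le\kappa_0$ and $\mathbb E\xi'_e\le\mathbb E\xi_e$, and every path from the source satisfies
$$\mathbb E|S_u-S_s|\ge c_0\sqrt{u-s}\qquad(0\le s<u). \tag{1}$$

**Proposition 1.** *Under Assumption 1 the network above is regular, with constants depending only on $\kappa$ and $\delta$. If the path of $x$ has $n$ steps, then*
$$F(x)=C_IT+C_D\mathbb Eq_n+\sum_{i=1}^n\Big(f_{e_i}+C_W\,\mathbb EA_{e_i}\,\mathbb Eq_{i-1}+(1-C_W)\,\mathbb EA'_{e_i}\,\mathbb Eq'_{i-1}\Big), \tag{2}$$
*where $f_e=C_W\mathbb E\binom{A_e}2+(1-C_W)\mathbb E\binom{A'_e}2-C_I\mathbb EA_e$. Moreover,*
$$\sum_{i=1}^n(1+\mathbb Eq_i)\le c\,(F(x)+T). \tag{3}$$
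*If $C_I>0$, then $T\le cF(x)$.*

### 4.2. Problem Reformulation

Formula (2) would define a shortest path problem if $\mathbb Eq_i$ and $\mathbb Eq'_i$ depended only on the current node. We enlarge the nodes until this is nearly true.

Fix a regular network with $\bar n$ nodes. Round the mean and variance of each $\xi_e$ down to multiples of $1/\bar n$. Along a path, let $M_i$ and $V_i$ be the sums of the first $i$ rounded means and variances, and put
$$G_i=\min_{0\le s\le i}M_s.$$
Thus $-G_i$ is the cumulative idle time of the corresponding fluid queue. Let $D>\kappa_0^{1/4}+1$ be a power of two, and let $K=D^{12}$.

**Definition 2 (Phases).** Put $b_0=0$ and $r_1=1$. Phase $k$ consists of steps $b_{k-1}+1,\dots,b_k$, where $b_k=b_{k-1}+r_k$. Index $0$ is also assigned to phase 1. Phase $k$ is *slack* if
$$G_{b_{k-1}}-G_{b_k}\ge D\sqrt{r_k},$$
and *tight* otherwise. Set $r_{k+1}=r_k/4$ after a slack phase and $r_{k+1}=4r_k$ after a tight phase. The last phase of a path may be incomplete and is not classified.

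A phase of length one is tight, so every $r_k$ is an integer power of four and is at least one. We measure all errors against
$$\Psi=\sum_k r_k^{3/2},$$
where the sum includes the last phase. A tight phase has too little spare capacity to absorb its own fluctuations, so it must contain a queue. This gives our first estimate.

**Proposition 2.** *Every path with $n\ge1$ steps satisfies $\Psi\le cD\sum_{i=1}^n(1+\mathbb Eq_i)$.*

**Definition 3 (Window).** The *window* of a step $i$ in phase $k$ is $[a,i]$, where $a$ is the first step of the latest slack phase before phase $k$. If there is no such phase, $a=0$. Let $\bar q_i=S_i-\min_{a\le s\le i}S_s$. The primed walk uses the same phases and windows.

Little is lost by forgetting everything before the window.

**Proposition 3.** *Every path satisfies $\sum_i\mathbb E(q_i-\bar q_i)\le cD^{-3}\Psi$. The same bound holds for the primed walk.*

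Next we compress the window. Write $\lfloor z\rfloor_\Delta=\Delta\lfloor z/\Delta\rfloor$. Each index $s$ has an *image* $(v,h)$, initially $(V_s,M_s)$. After each step $i$ in a phase of length $r$, every image in the window, including the new one, is updated by
$$v\leftarrow\lfloor v\rfloor_{r/K},\qquad h\leftarrow\big\lfloor\min\{h,\;G_i+K\sqrt r\}\big\rfloor_{\sqrt r/K}. \tag{4}$$

The *type* of an arc is a rounded version of the distribution of $\xi_e$. Mass outside $[-K^2,K^2]$ is moved to zero. The probability of each remaining nonzero value is rounded down to a multiple of $K^{-8}$, and the excess is moved to zero.

The *state* $\sigma_i$ after step $i$ of phase $k$ records:

1. the current node, $i$, $r_k$, $b_{k-1}$ and the window start $a$;
2. the numbers $M_i,V_i,G_i$ and $G_{b_{k-1}}$;
3. the types of the last $\min\{i,6K^3\}$ arcs;
4. the set of images of the window and the set of images of the current phase, without indices or multiplicities;
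5. the primed versions of items 2–4.

**Proposition 4.** *The state $\sigma_i$ is determined by $\sigma_{i-1}$ and $e_i$, and there are at most $2^{\mathrm{poly}(K)}\bar n^{O(1)}$ states. From a state one can compute a rational $\Phi(\sigma)$, in time $2^{\mathrm{poly}(K)}\bar n^{O(1)}$, such that on every path*
$$|\Phi(\sigma_i)-\mathbb Eq_i|\le\mathbb E(q_i-\bar q_i)+cK^{-1/4}\sqrt{r_k}\qquad\text{for $i$ in phase $k$}. \tag{5}$$
*The same holds for the primed walk, with a number $\Phi'(\sigma)$.*

The reachable states and their transitions form the *state graph*. Its paths from the initial state correspond one-to-one to the paths from the source of the network.

**Theorem 2.** *Given a regular network with fixed constants and input length $L$, and $\varepsilon\in(0,1)$, one can construct a state graph and numbers $\Phi,\Phi'$ in time $2^{\mathrm{poly}(1/\varepsilon)}L^{O(1)}$ such that every path from the source satisfies*
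$$\sum_{i=1}^n\Big(|\Phi(\sigma_i)-\mathbb Eq_i|+|\Phi'(\sigma_i)-\mathbb Eq'_i|\Big)\le\varepsilon\sum_{i=1}^n(1+\mathbb Eq_i).$$

### 4.3. Solution Approach

**Shortest Path Algorithm**

1. Build the network of Section 4.1.
2. Build the state graph of Theorem 2 with accuracy $\varepsilon/c$, for a sufficiently large constant $c$.
3. In (2), replace $\mathbb Eq_i$ and $\mathbb Eq'_i$ by $\Phi(\sigma_i)$ and $\Phi'(\sigma_i)$ for $i\ge1$. This assigns a length to each transition and a terminal cost to each state at node $(T+1,N_S)$.
4. Find a path of minimum total cost in this acyclic graph and return its schedule $\hat x$.

We can now state the main result.

**Theorem 3.** *Fix the cost rates and suppose Assumption 1 holds. For every $\varepsilon\in(0,1)$, the Shortest Path Algorithm runs in deterministic time $2^{\mathrm{poly}(1/\varepsilon)}L^{O(1)}$ and returns a schedule of all $N_S$ patients with*
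$$F(\hat x)\le(1+\varepsilon)F^*+\varepsilon T. \tag{6}$$
*After rescaling $\varepsilon$ by a constant, it is a $(1+\varepsilon)$-approximation for (P) whenever $C_I>0$, and for the objective $F+C_DT$ whenever $C_D>0$.*

**Remark 1.** By Theorem 1, the dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP, even for guarantee (6).

## 5. Extension

Theorem 2 applies to every regular network. We use this to treat the extensions raised by Wang et al. (2020).

### 5.1. Random Service Times

Let a slot have a fixed integer length $d$. Let service times be i.i.d. positive integers, independent of arrivals, with an explicitly listed distribution. In this subsection service is first-come first-served, and scheduled patients precede the walk-ins of the same slot.

**Corollary 1.** *Suppose service times have variance at least $\delta$ and fourth moment at most $\kappa$, and $\mathbb E\beta_t^4\le\kappa$ for all $t$. Then, for fixed cost rates and arbitrary $p_t\in[0,1]$, guarantee (6) can be attained in time $2^{\mathrm{poly}(1/\varepsilon)}L^{O(1)}$.*

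### 5.2. Heterogeneous No-show Behaviors and Patient Preferences

We return to the service model of Section 3. Suppose patients belong to classes of given sizes. A patient of class $l$ booked in slot $t$ shows up with probability $p_{t,l}$ and adds a nonnegative preference cost, depending on $t$ and $l$, to $F$.

**Corollary 2.** *Theorem 3 holds for any fixed number of classes, with Assumption 1(a) read as a condition on every $p_{t,l}$. The exponent of $L$ depends on the number of classes.*

The bound on the number of classes cannot be dropped. The next result uses the reduction of Lenstra et al. (1990), in the way that Azar et al. (2004) treat load balancing.

**Proposition 5.** *If each patient may have individual preference costs, then attaining (6) is NP-hard for some fixed $\varepsilon>0$. This holds with no walk-ins and with show-up probabilities in $\{1/4,1/2\}$.*

## 6. Conclusion

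For fixed cost rates and under Assumption 1, scheduling with walk-ins and time-dependent no-shows has an efficient approximation scheme in the sense of Theorem 3. It has no fully polynomial scheme unless P = NP.

The dependence on $\varepsilon$ is far too large for direct use, and we report no numerical study. We also do not know whether Assumption 1 can be removed, or whether the cost rates can be made part of the input. Long stretches of deterministic arrivals are one obstacle, since they can carry a small error far forward without creating waiting to which it could be charged.

## References

Armony, M., R. Atar, H. Honnappa. 2019. Asymptotically optimal appointment schedules. *Math. Oper. Res.* 44(4) 1345–1380.

Azar, Y., L. Epstein, Y. Richter, G. J. Woeginger. 2004. All-norm approximation algorithms. *J. Algorithms* 52(2) 120–133.

Begen, M. A., M. Queyranne. 2011. Appointment scheduling with discrete random durations. *Math. Oper. Res.* 36(2) 240–257.

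Billingsley, P. 1995. *Probability and Measure*, 3rd ed. Wiley.

Garey, M. R., D. S. Johnson, L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1(3) 237–267.

Ibarra, O. H., C. E. Kim. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22(4) 463–468.

Kaandorp, G. C., G. Koole. 2007. Optimal outpatient appointment scheduling. *Health Care Management Sci.* 10 217–229.

Khalilpourazari, S., H. Hashemi Doulabi. 2026. Stochastic appointment scheduling with patient-and-time-dependent probability distributions. arXiv:2609.27016.

Kingman, J. F. C. 1962. Some inequalities for the queue GI/G/1. *Biometrika* 49 315–324.

Kong, Q., S. Li, N. Liu, C.-P. Teo, Z. Yan. 2020. Appointment scheduling under time-dependent patient no-show behavior. *Management Sci.* 66(8) 3480–3500.

Lenstra, J. K., D. B. Shmoys, É. Tardos. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* 46 259–271.

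Li, J., W. Yuan. 2013. Stochastic combinatorial optimization via Poisson approximation. *Proc. 45th ACM STOC*, 971–980.

Petrank, E. 1994. The hardness of approximation: Gap location. *Comput. Complexity* 4 133–157.

Saghafian, S., N. Trichakis, R. Zhu, H. A. Shih. 2023. Joint patient selection and scheduling under no-shows: Theory and application in proton therapy. *Production Oper. Management*, doi:10.1111/poms.13886.

Wang, S., N. Liu, G. Wan. 2020. Managing appointment-based services in the presence of walk-in customers. *Management Sci.* 66(2) 667–686, and the working paper of the same title.

Zacharias, C., T. Yunes. 2020. Multimodularity in the stochastic appointment scheduling problem with discrete arrival epochs. *Management Sci.* 66(2) 744–763.

Zeng, B., A. Turkcan, J. Lin, M. Lawley. 2010. Clinic scheduling models with overbooking for patients with heterogeneous no-show probabilities. *Ann. Oper. Res.* 178 121–144.

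## Appendix

## A. Summary of Notations

| Notation | Meaning |
|---|---|
| $F$, $F^*$, $W$ | Cost, optimal cost, expected total wait |
| $S_i$, $q_i$, $\bar q_i$ | Net input, queue, queue computed within the window |
| $M_i$, $V_i$, $G_i$ | Rounded mean of $S_i$, its rounded variance, running minimum of $M$ |
| $r_k$, $b_k$, $\Psi$ | Length of phase $k$, its last step, $\sum_k r_k^{3/2}$ |
| $D$, $K$ | Slack threshold, rounding precision |
| $\sigma_i$, $\Phi(\sigma_i)$ | State after step $i$, estimate of $\mathbb Eq_i$ |

## B. Proofs of the Results

### B.1. Proof of Theorem 1

We reduce from Minimum Bisection, which is NP-hard (Garey et al. 1976). Given a graph on $\{1,\dots,m\}$ with $m$ even, it asks for $z\in\{0,1\}^m$ with $\sum z_i=m/2$ minimizing $\mathrm{cut}(z)=\sum_{\text{edges }ij}(z_i-z_j)^2$. We may assume that $m$ is large.

Put $N_S=m$, $t_i=2mi$ and $T=2m(m+1)$. Call a schedule *binary* if all $x_t\le1$. Call it *paired* if it has exactly one patient in each pair $\{t_i,t_i+1\}$, and in that case write $z_i=x_{t_i+1}$.

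**Step 1: An auxiliary objective.** A *batch* $(s,b)$ consists of $b$ walk-ins in slot $s$. Let $U_{s,b}(x)$ be the expectation of $C_W\sum_ty_t+C_Dy_T$ when these are the only walk-ins and all show-up probabilities equal $p$. Total waiting does not depend on the service order, so we compute it in order of arrival, with the batch first in its slot.

Every schedule satisfies $U_{t_i,1}(x)\ge C_Wpx_{t_i}$. A binary schedule supported on the pairs satisfies
$$U_{t_i,1}(x)=C_W\big(px_{t_i}+p^2x_{t_i}x_{t_i+1}\big). \tag{7}$$

For an edge $ij$ with $i<j$, let $k$ be a mode of $\mathrm{Bin}(j-i-1,p)$, and let $\pi_{ij}\ge1/m$ be its probability. Let $U_{ij}=U_{s,b}$ with $s=t_i+1$ and $b=t_j-s-k$.

Consider a paired schedule. The batch alone keeps the provider busy until all patients $i+1,\dots,j-1$ are due. Hence the expected waits of patients $i,\dots,j-1$ are affine in $z$. If patient $j$ shows up, the wait is
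$$(X-k+z_i\chi-z_j)^+,$$
where $X$ counts the shows among patients $i+1,\dots,j-1$, and $\chi$ indicates that patient $i$ shows up. The queue clears before slot $t_j+2m$, so no other scheduled patient waits and there is no overtime.

The mixed difference of the last display in $(z_i,z_j)$ is $-\chi\mathbf 1\{X=k\}$. Therefore, on paired schedules,
$$U_{ij}(x)=-C_Wp^2\pi_{ij}z_iz_j+\text{an affine function of }z.$$
By adding an affine function of $x$ to $\sum_{ij}2U_{ij}/(C_Wp^2\pi_{ij})$, we obtain a function $R_0$ that equals $\mathrm{cut}(z)$ on paired schedules. On all binary schedules $|R_0|\le P$, where $P$ is an integer polynomially bounded in $T$.

Put $\Lambda=2P+2$ and $\tau=\sum_it_i+m/2$, and define
$$R(x)=R_0(x)+\Lambda\Big[\sum_{t\text{ in no pair}}x_t+\sum_i\frac{U_{t_i,1}(x)-C_Wpx_{t_i}}{C_Wp^2}+\Big(\sum_ttx_t-\tau\Big)^2\Big].$$
All terms in the bracket are nonnegative. By (7), the bracket vanishes on paired schedules with $\sum z_i=m/2$ and is at least one on all other binary schedules. Thus a binary schedule whose $R$-value exceeds the binary minimum by less than one encodes a minimum bisection.

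Collecting terms,
$$R(x)=\text{const}+\sum_\nu\omega_\nu U_\nu(x)+\sum_td_tx_t+\Lambda\Big(\sum_ttx_t-\tau\Big)^2.$$
Here $\nu$ ranges over the batches above and $\omega_\nu>0$. All coefficients are computable in polynomial time and polynomially bounded in absolute value.

**Step 2: The instance.** Let $H=T^{C_1}$ for a large integer constant $C_1$. Write $O^*(u)$ for a quantity bounded by $|u|$ times a polynomial in $T$ that does not depend on $C_1$. Set
$$\eta=H^{-4},\quad \gamma=C_W\eta,\quad \rho=\gamma\big(H+1+p(m-1)\big)+\eta C_D-C_I,\quad \lambda=\frac\gamma\rho,\quad w=\frac{\gamma\lambda^2p^2}{2\Lambda}.$$
Then $|\lambda|=\Theta(H^{-1})$ if $C_I=0$, and $|\lambda|=\Theta(H^{-4})$ if $C_I>0$.

Let $\beta_1=H$ with probability $\eta$. Let each batch $\nu$ occur with probability $w\omega_\nu$. Batches in the same slot are mutually exclusive, and there are no other walk-ins.

Put $p_t=p+u_t$, where $u_t$ solves
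$$(\rho-\gamma t)u_t-\tfrac12\gamma u_t^2=\gamma p(t-\tau/m)+wd_t. \tag{8}$$
After division by $\rho$, the left side vanishes at zero and has derivative $1+O^*(\lambda)$ on $[-1,1]$. Also $w/\rho=O^*(\lambda^3)$. So (8) has a root
$$u_t=\lambda p(t-\tau/m)+O^*(\lambda^2). \tag{9}$$

**Step 3: The cost.** Let $x$ be binary. Then $\Gamma_S=0$ and
$$F=\text{const}+C_WW+C_D\mathbb Ey_T-C_I\sum_tp_tx_t.$$
If $\beta_1=H$, the provider never idles during the session. Write $\alpha=\sum\alpha_t$ and $\beta=\sum\beta_t$. The scheduled arrivals then increase $y_T$ by $\alpha$, and they increase $\sum_ty_t$ by $\sum_t\alpha_t(\beta+1-t)+\binom\alpha2$. We have
$$\mathbb E[\beta\mid\beta_1=H]=H+O^*(w),\qquad \mathbb E\binom\alpha2=\tfrac12\Big(\sum_tp_tx_t\Big)^2-\tfrac12\sum_tp_t^2x_t.$$

If there are no walk-ins, nobody waits. Batch $\nu$ occurs alone with probability $w\omega_\nu(1+O^*(1/H))$, and the expectation of $C_W\sum_ty_t+C_Dy_T$ is then $U_\nu(x)+O^*(\lambda)$. The remaining events contribute $O^*(w^2)$. Therefore
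$$\begin{aligned}F(x)=\text{const}&+\sum_tx_t\Big[p_t\big(\gamma(H+1-t)+\eta C_D-C_I\big)-\tfrac12\gamma p_t^2\Big]\\&+\tfrac12\gamma\Big(\sum_tp_tx_t\Big)^2+w\sum_\nu\omega_\nu U_\nu(x)+O^*(w/H).\end{aligned}$$

Substitute $p_t=p+u_t$, and use $\sum x_t=m$ and (8). The terms containing $p_t$ become
$$\text{const}+w\sum_td_tx_t+\tfrac12\gamma\Big(\sum_tu_tx_t\Big)^2.$$
By (9), the last term is $w\Lambda(\sum_ttx_t-\tau)^2+O^*(w/H)$. Hence, on binary schedules,
$$F(x)=\text{const}+wR(x)+O^*(w/H). \tag{10}$$

For an arbitrary schedule, $F$ equals a constant plus $\Gamma_S+C_W\Gamma_W+C_D\mathbb Ey_T+O^*(1/H)$. These three terms total $O^*(1/H)$ on binary schedules. On all other schedules $\Gamma_S\ge\min_tp_t^2$. So every nonbinary schedule costs at least $p^2/2$ more than every binary one.

Choose $C_1$ so that the error in (10) is at most $w/10$ and $|u_t|\le1/(2T)$. Then round all probabilities to multiples of $T^{-C_2}$, finding $u_t$ by bisection. Realized costs are polynomially bounded, so for a large constant $C_2$ this changes every $F(x)$ by at most $w/10$. The resulting instance has all the stated properties.

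A schedule with $F(x)\le F^*+w/2$ is binary, and its $R$-value is within $9/10$ of the binary minimum. It therefore gives a minimum bisection. Since $1/w$ and $F^*+T$ are polynomially bounded in $T$, the theorem and Remark 1 follow. Q.E.D.

### B.2. Proof of Proposition 1

**Regularity.** The binomial part of each arc has mean below two, so fourth moments are bounded. Clearly $\mathbb E\xi'_e\le\mathbb E\xi_e$.

In case (a), a binomial part of mean $\lambda$ has variance at least $\delta\lambda$. With $\nu=\mathbb E\beta_t$, we also have $\operatorname{Var}\beta_t\ge\delta\nu^2$. So $\operatorname{Var}\xi_e-\frac\delta2\mathbb E\xi_e$ is at least $\delta/2$ on group arcs, and at least $\delta(\nu^2-\nu/2+1/2)\ge\delta/4$ on closing arcs.

In case (b), group arcs have mean at least $1$, and closing arcs have mean at least $-1$ and variance at least $\delta$. So $\operatorname{Var}\xi_e+\frac\delta2\mathbb E\xi_e\ge\delta/2$ on all arcs.

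In either case, $X=S_u-S_s$ and $\ell=u-s$ satisfy
$$\operatorname{Var}X+|\mathbb EX|\ge\delta\ell/4.$$
If $|\mathbb EX|\ge\delta\ell/8$, then (1) follows. Otherwise $Y=X-\mathbb EX$ has $\mathbb EY^2\ge\delta\ell/8$ and $\mathbb EY^4\le c\ell^2$. Hölder's inequality then gives
$$2\,\mathbb E|X|\ge\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt\ell/c.$$

**The cost.** Counting waits in order of arrival gives
$$W=\sum_i\Big(\mathbb EA_{e_i}\,\mathbb Eq_{i-1}+\mathbb E\binom{A_{e_i}}2\Big). \tag{11}$$
The primed version of (11) gives $\Gamma_S$, and (2) follows.

There are at most $\sum_tp_tx_t\le T+\mathbb Ey_T$ group steps, so $n\le2T+W$. Over closing steps, the values $\mathbb Eq_i$ sum to at most $W$. On a group step, $\mathbb Eq_i\le\mathbb EA_{e_i}\mathbb Eq_{i-1}+2$. By (11), the left side of (3) is at most $2W+3n\le5W+6T$. Since $F\ge C_WW$, this proves (3).

Finally, $\alpha_t+\beta_t-1=y_t-y_{t-1}-\mathbf 1\{\text{slot $t$ is idle}\}$. Apply (1) to the steps of each slot and sum over slots. This gives $c_0T\le2W+\Gamma_I$, which proves the last claim. Q.E.D.

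### B.3. Proof of Proposition 2

Means were rounded down. From $q_u\ge(S_u-S_j)^+$ for $j\le u$, the identity $z^+=(z+|z|)/2$ and (1), we get
$$\mathbb Eq_u\ge M_u-G_u,\qquad \mathbb Eq_u\ge\tfrac12(M_u-M_j)+\tfrac12c_0\sqrt{u-j}. \tag{12}$$

We claim that a tight phase with steps $s+1,\dots,s+r$ satisfies
$$r^{3/2}\le cD\sum_{u=s+1}^{s+r}(1+\mathbb Eq_u). \tag{13}$$
Let $\ell=\lfloor(c_0/(4D))^2r\rfloor$. If $\ell=0$, then $\sqrt r<4D/c_0$ and (13) is immediate.

Otherwise let $k=\lfloor r/\ell\rfloor-1\ge r/(2\ell)$. For $u_0\in\{s+1,\dots,s+\ell\}$, put $u_j=u_0+j\ell$ for $j\le k$. Sum the second inequality in (12) over consecutive $u_j$, and add $\mathbb Eq_{u_0}\ge\frac12(M_{u_0}-G_s)$. Since the phase is tight,
$$\sum_{j=0}^k\mathbb Eq_{u_j}\ge\tfrac12(M_{u_k}-G_s)+\tfrac12c_0k\sqrt\ell\ge-\tfrac12D\sqrt r+\frac{c_0r}{4\sqrt\ell}\ge\frac{c_0r}{8\sqrt\ell}.$$
The $\ell$ choices of $u_0$ give disjoint sets of steps within the phase. Their total is at least $c_0r\sqrt\ell/8\ge r^{3/2}/(cD)$, which proves (13).

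Telescoping $r_{k+1}^{3/2}-r_k^{3/2}$ over all phases before the last gives
$$r_{\rm last}^{3/2}+\tfrac78\sum_{\text{slack}}r_k^{3/2}=1+7\sum_{\text{tight}}r_k^{3/2}.$$
Hence $\Psi\le2+9\sum_{\text{tight}}r_k^{3/2}$. Summing (13) over the tight phases completes the proof. Q.E.D.

### B.4. Proof of Proposition 3

We begin with three facts, which are also used in B.5.

**Fluctuations.** Let $Z_i=S_i-M_i$ and $\operatorname{osc}(s,u)=\max_{j,j'\in[s,u]}|Z_j-Z_{j'}|$. The rounding errors along a path total at most one. Doob's inequality and the fourth moment bound give $\mathbb E\operatorname{osc}(s,u)^4\le c(u-s)^2$. Consequently,
$$\mathbb E(\operatorname{osc}(s,u)-z)^+\le c(u-s)^2/z^3\qquad(z>0). \tag{14}$$

**Windows.** Let step $i$ lie in a phase of length $r$. After the slack phase that opens its window, phase lengths grow by factors of four up to $r$, so they total at most $4r/3$. The slack phase, if there is one, has length at most $4r$. Hence $i-a<6r$, and the square roots of the phase lengths in the window sum to at most $4\sqrt r$.

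Window starts never decrease. Since $G$ falls strictly during a slack phase, $G_i=M_u$ for some $u$ in the window.

**The primed walk.** Let $\mu_i=M_i-M_{i-1}$ and $Y_i=M_i-G_i$. Then
$$Y_i=(Y_{i-1}+\mu_i)^+,\qquad G_{i-1}-G_i=(-Y_{i-1}-\mu_i)^+.$$
Since $\mu'_i\le\mu_i$, induction gives $Y'_i\le Y_i$. So $G'$ falls at least as much as $G$ in every step, and by at least $D\sqrt{r_k}$ in a slack phase. This is the only property of slack phases used below, so all arguments also apply to the primed walk.

**The loss at one step.** Fix a step $i$ in a phase of length $r$. There is no loss if $a=0$. Otherwise let $k^*$ be the slack phase that opens the window, let $b=b_{k^*}$, and choose $u\in[a,b]$ with $M_u=G_b$. Then
$$q_i-\bar q_i\le\max_{s<a}(S_u-S_s)^+\le\max_{s<a}\big(\operatorname{osc}(s,b)-(G_s-G_b)\big)^+. \tag{15}$$

Suppose $s<a$ lies in phase $l$. Let $J(s)$ be the set of slack phases among $l+1,\dots,k^*$. Let $\Sigma$ and $\Sigma'$ be the total lengths of the slack and the tight phases in this range. Telescoping the lengths gives
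$$3\Sigma'+r_{l+1}=\tfrac34\Sigma+\tfrac14r_{k^*}\le\Sigma.$$
Since $r_l\le4r_{l+1}$, we obtain
$$\Sigma\le b-s\le6\Sigma,\qquad G_s-G_b\ge D\sum_{j\in J(s)}\sqrt{r_j}. \tag{16}$$

Group the indices $s<a$ by $d/2<b-s\le d$, where $d$ is a power of two. For a nonempty group, let $J_d=J(s)$ for its largest index $s$. Then $d/12\le\sum_{J_d}r_j\le d$, and the second bound in (16), taken with $J_d$, holds throughout the group. Hölder's inequality gives
$$\Big(\sum_{J_d}r_j\Big)^4\le\Big(\sum_{J_d}r_j^{1/2}\Big)^3\sum_{J_d}r_j^{5/2}.$$
By (14), the expected contribution of the group to (15) is at most
$$\frac{cd^2}{D^3\big(\sum_{J_d}\sqrt{r_j}\big)^3}\le\frac{c}{D^3d^2}\sum_{j\in J_d}r_j^{5/2}. \tag{17}$$

**Summation over steps.** The right side of (17) is at most $cD^{-3}\sqrt d$. So the groups with $d\le r$ contribute at most $cD^{-3}\sqrt r$ at step $i$, and at most $cD^{-3}\Psi$ in total.

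If $d>r$, then $i-b<2d$, so every $j\in J_d$ satisfies $i-3d\le b_j\le i$ and $r_j\le d$. A fixed pair $(j,d)$ therefore occurs for at most $4d$ steps $i$. These groups contribute at most
$$cD^{-3}\sum_j\ \sum_{d\ge r_j}\frac{r_j^{5/2}}d\le cD^{-3}\Psi.$$
Q.E.D.

### B.5. Proof of Proposition 4

**Transitions.** Items 1 and 2 of the state determine whether a phase has ended and whether it was slack. After a slack phase, the window's image set is replaced by that of the phase just ended. After any phase, the current-phase set is emptied. Each step adds the new image to both sets and applies (4). All these operations use only the state and the new arc.

**Number of states.** Consider step $i$ in a phase of length $r$, and write $(v_s,h_s)$ for the current image of $s\in[a,i]$. Let $r(j)$ be the length of the phase containing step $j$. All grid spacings are powers of two, so the grids are nested. Also $r(j)\le4r$ throughout the window. Hence
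$$V_s-4r/K\le v_s\le V_s, \tag{18}$$
$$\min\Big\{M_s,\ \min_{s\le j\le i}\big(G_j+K\sqrt{r(j)}\big)\Big\}-\frac{2\sqrt r}K\le h_s\le M_s. \tag{19}$$

Thus $v_s$ is a multiple of $r/K$ in $[V_i-cr,V_i]$. Likewise, $h_s$ is a multiple of $\sqrt r/K$ in $[G_i-2\sqrt r/K,\;G_i+K\sqrt r]$. Given items 1 and 2, there are $O(K^3)$ possible images and $2^{O(K^3)}$ possible sets.

Items 1 and 2 take $\bar n^{O(1)}$ values, and there are at most $(K^8+1)^{2K^2}$ types. This proves the bound on the number of states.

**The estimate when $r\le K^3$.** The state contains the types of all steps in the window. Let $\Phi$ be the value of $\mathbb E\bar q_i$ computed by the queue recursion from these types.

Each $\xi_e$ can be coupled to its type with expected absolute difference at most $\kappa_0K^{-6}+2K^{-4}$. There are fewer than $6K^3$ steps, so $|\Phi-\mathbb E\bar q_i|\le c/K$. This proves (5) in this case.

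**The estimate when $r>K^3$.** Let $B$ be a standard Brownian motion. Let $\Phi$ approximate
$$\Phi_0=\mathbb E\max_{(v,h)}\big(M_i-h+B(V_i-v)\big)$$
to within $K^{-1/4}\sqrt r$, where the maximum is over the window's image set.

After subtracting $M_i-G_i$ and dividing by $\sqrt r$, this is the expected maximum of affine functions of $O(K)$ independent standard normals, with coefficients $O(K)$. Discretizing each normal with $\mathrm{poly}(K)$ points computes $\Phi$ in the stated time.

We compare both $\mathbb Eq_i$ and $\Phi_0$ with the expectation of
$$Q=\max_{a\le s\le i}(M_i-h_s+Z_i-Z_s).$$

*Comparison with the queue.* By (19), $Q\ge\bar q_i$. For an upper bound, fix $s$. If the outer minimum in (19) is $M_s$, the term of $s$ in $Q$ is at most $q_i+2\sqrt r/K$.

Otherwise the minimum is attained at some $j$. Choose $u$ in the window of $j$ with $M_u=G_j$. That window also contains $s$, and the term of $s$ is at most
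$$(S_i-S_u)+\big(Z_u-Z_s-K\sqrt{r(j)}\big)+2\sqrt r/K.$$
Here $S_i-S_u\le q_i$. The windows of all steps of a phase $l$ lie in one interval of length below $6r_l$. Apply (14) once for each phase $l$ in the window of $i$ to obtain
$$\mathbb E\bar q_i\le\mathbb EQ\le\mathbb Eq_i+\frac{2\sqrt r}K+\frac c{K^3}\sum_l\sqrt{r_l}\le\mathbb Eq_i+\frac{c\sqrt r}K. \tag{20}$$

*Comparison with Brownian motion.* We use Skorokhod's embedding (Billingsley 1995, Theorem 37.6). It states that for a mean-zero variable $X$ of finite variance there is a stopping time $\tau$ with $B(\tau)\sim X$, $\mathbb E\tau=\mathbb EX^2$ and $\mathbb E\tau^2\le4\mathbb EX^4$.

Apply it successively to the centered increments of steps $i,i-1,\dots,a+1$. By the strong Markov property, we obtain a coupling in which
$$|Z_i-Z_s-B(\tau_s)|\le1\qquad(a\le s\le i).$$
The times $\tau_s$ are partial sums of independent variables with bounded variances, and $\mathbb E\tau_s=\operatorname{Var}(S_i-S_s)$. By (18), $|\mathbb E\tau_s-(V_i-v_s)|\le5r/K$. By Kolmogorov's inequality, with probability at least $1-cK^2/r$,
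$$|\tau_s-(V_i-v_s)|\le6r/K\qquad\text{for all }s. \tag{21}$$

Cover $[0,cr]$ by $O(K)$ intervals of length $r/K$. The oscillation of $B$ on each has fourth moment $O(r^2/K^2)$, so the largest oscillation has expectation at most $cK^{-1/4}\sqrt r$. This bounds, up to a constant, the contribution of event (21) to $\mathbb E\max_s|B(\tau_s)-B(V_i-v_s)|$.

By Doob's inequality, this maximum has second moment at most $cr$. By the Cauchy–Schwarz inequality, the complement of (21) therefore contributes at most $cK\le cK^{-1/2}\sqrt r$.

Thus $|\mathbb EQ-\Phi_0|\le cK^{-1/4}\sqrt r$. Together with (20), this proves (5). Q.E.D.

### B.6. Proof of Theorem 2

Sum (5) over the path, for both walks. By Propositions 3 and 2 and the choice $K=D^{12}$, the total error is at most
$$c(D^{-3}+K^{-1/4})\Psi\le cD^{-2}\sum_i(1+\mathbb Eq_i).$$
Take $D=O(\varepsilon^{-1/2})$ large enough. By Proposition 4, all reachable states and their estimates can be generated in the stated time. Q.E.D.

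### B.7. Proof of Theorem 3

Let $\tilde F(x)$ be the cost assigned to the path of $x$ in Step 3. The coefficients of the queue lengths in (2) are bounded. Theorem 2 and (3) therefore give
$$|\tilde F(x)-F(x)|\le\tfrac\varepsilon3\big(F(x)+T\big)\qquad\text{for every }x.$$
Since $\hat x$ minimizes $\tilde F$,
$$F(\hat x)+T\le\frac{1+\varepsilon/3}{1-\varepsilon/3}(F^*+T)\le(1+\varepsilon)(F^*+T),$$
which is (6).

If $C_I>0$, then $T\le cF^*$ by Proposition 1. If $C_D>0$, then $T\le(F^*+C_DT)/C_D$. The multiplicative guarantees follow. The running time is polynomial in the size of the state graph. Q.E.D.

### B.8. Proof of Corollary 1

Use the same arcs. Let $\xi_e=\xi'_e$ be the work brought by the $A_e$ arrivals, minus $d$ on closing arcs. Then $q_i$ is the workload, and fourth moments are bounded.

Let $\nu$ be the mean service time. Since $\operatorname{Var}\xi_e\ge\delta\,\mathbb EA_e$, every arc satisfies $\operatorname{Var}\xi_e-\frac\delta{2\nu}\mathbb E\xi_e\ge1/c$. Regularity follows as in B.2.

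The waiting cost of the arrivals in step $i$ is a bounded multiple of $\mathbb Eq_{i-1}$ plus a constant, both determined by the arc. Also $\Gamma_O=\mathbb Eq_n$ and $\Gamma_I=dT+\mathbb Eq_n-\nu\sum_i\mathbb EA_{e_i}$. So $F$ has the same form as (2).

It remains to check (3). Let $N$ be the expected number of arrivals. Since $j\le1+\binom j2$, waiting among simultaneous arrivals gives $N\le T+W$, and hence $n\le2T+W$. Group steps contribute at most $W+cn$ to $\sum_i\mathbb Eq_i$, as before.

A patient with service time $X$ and wait $Y$ adds at most $X(X+Y)$ to the sum of the workloads at slot ends, and $X$ is independent of $Y$. So closing steps contribute at most $\nu W+cN$. This proves (3), and the argument of B.7 gives (6). Q.E.D.

### B.9. Proof of Corollary 2

Let a node record the number of booked patients of each class. Give each class its own group arcs. Let a closing arc book fewer than one group's worth of patients from each class. Every complete path gives a schedule, and every schedule arises from such a path.

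For a fixed number of classes, the network has polynomial size and bounded fourth moments, and the estimates in B.2 are unchanged. Preference costs add nonnegative constants to the arcs, so (3) and the bound $T\le cF$ for $C_I>0$ remain valid. The argument of B.7 applies. Q.E.D.

### B.10. Proof of Proposition 5

Consider three-dimensional matching on three sets of size $m$, with every element in at most three triples. For some $\zeta>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has size at most $(1-\zeta)m$ (Petrank 1994). We may assume that every element lies in some triple.

Give each triple one slot, followed by three unused slots. For an element of the first set that lies in $j$ triples, create $j-1$ patients with show-up probability $1/2$. For each element of the other two sets, create one patient with show-up probability $1/4$. A patient's preference cost is zero in the slots of triples containing its element, and $m^2$ elsewhere. Since $F^*+T=O(m)$, a schedule satisfying (6) pays no preference cost when $m$ is large.

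In such a schedule at most four patients share a slot, and they finish before the next triple's slot. There is no overtime, and idle cost is constant. Let $\lambda_t$ be the sum of the show-up probabilities in a triple's slot. These values average $1/2$. Summing the products of show-up probabilities over pairs of patients in the same slot gives
$$F=F_0+\tfrac12\sum_t(\lambda_t-\tfrac12)^2$$
for a computable constant $F_0$. A perfect matching gives $F=F_0$.

Suppose $z$ of these slots have $\lambda_t\ne1/2$. Then $F\ge F_0+z/32$. At least $m-z$ elements of the first set have $\lambda_t=1/2$ in all their slots. Each such element has a slot containing none of its own $j-1$ patients. That slot must contain the patients of the other two elements of the triple, so these triples form a matching of size at least $m-z$.

In the second case of the gap problem, therefore, $F^*\ge F_0+\zeta m/32$. Guarantee (6) with a small fixed $\varepsilon$ distinguishes the two cases. Q.E.D.
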